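# Embedding with a Rigid Substructure: A Minimax Principle for the Global Minimum

Claude

*Autonomous unpublished manuscript*

# ABSTRACT

Placing $N$ atoms around a rigid substructure with coordinates $X$ leads to the minimization of the *STRAIN*

$$f(Y)=\|XY^{\mathsf T}-B\|_{\mathsf F}^2+\tfrac12\|YY^{\mathsf T}-C\|_{\mathsf F}^2 .$$

Najfeld and Havel reduced the first-order conditions to six nonlinear equations for the inertial tensor. We prove that, for all data with $N\ge3$, the global minimum equals the minimum over three rotation angles of a strictly concave maximization problem. The maximizers at the optimal angles are exactly the optimal inertial tensors. No continuous semialgebraic reduction over a compact parameter set can use fewer than three parameters in general. The same results hold in any dimension $2\le d\le N$, with $d(d-1)/2$ angles.

At a global minimum, the $k$-th moment of inertia is shown to be at least the $k$-th eigenvalue of $C$, and strictly larger unless $X^{\mathsf T}B$ annihilates a corresponding eigenvector. This proves a conjecture of Najfeld and Havel outside that degenerate case, in which it can fail. Finally, in three dimensions, solving $O(\varepsilon^{-3/2})$ convex problems determines the minimum to within $\varepsilon$ times the squared norm of the data. For Gaussian errors of fixed variance in $B$, conditioned on a norm bound, and $X$ of full rank, the expected number is $O(\log(1/\varepsilon))$.

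# 1. Introduction

The *EMBED* algorithm of distance geometry turns estimated interatomic distances into coordinates [1]. It is dependable because the function it minimizes, the *STRAIN*, has a global minimum that can be read off from a spectral decomposition [2]. In docking and homology modeling, however, part of the structure is known and must stay where it is, and the spectral solution is then lost.

Najfeld and Havel [3] formulated this constrained problem. Their main theorem replaces the $3N$ first-order conditions by six equations in the eigenvalues and eigenvectors of the inertial tensor. These equations do not distinguish the global minimum from other critical points, and they are undefined when a moment of inertia equals an eigenvalue of $C$. The search built on them in [3] is supported by numerical experiments, and a lower bound that would shorten it is left there as Conjecture 8.

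In statistics the same problem is called out-of-sample embedding [4]. For one new point it reduces to a one-dimensional search [5], as does the trust region subproblem [6]. For several points it is closely related to the unbalanced Procrustes problem, which is NP-hard when the dimension is part of the input [7]. For problems of that family, sufficient conditions for global optimality are known [8, 9], and semidefinite relaxations are exact under suitable hypotheses [10, 11]. In fixed dimension, general algorithms for a bounded number of quadratic forms apply in principle [12], at a cost that is a large power of $N$. The work closest to ours is that of Chen, Cheng and Holtz [9]. Their Theorem 1, applied with $Y^{\mathsf T}Y$ held fixed, gives the non-strict form of the conjectured bound for minimizers of full rank.

In this paper we replace the six equations by a characterization of the global minimum that needs no nondegeneracy assumption. In three dimensions, all of the nonconvexity lies in the choice of a line and a plane containing it. For each such choice there is a convex relaxation whose solution can be turned into coordinates without loss, and for the right choice these coordinates are globally optimal (Theorem 3). For almost all data the right choice is unique and satisfies three equations in three unknowns (Theorem 4).

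We then derive attainable lower and upper bounds on every moment of inertia, which settle the conjecture (Theorem 5). We also show that the number of search parameters is minimal among continuous semialgebraic reductions over compact sets (Theorem 6). The paper ends with a search procedure that brackets the global minimum at every stage, together with bounds on the number of convex problems it solves (Theorem 9).

# 2. Background and Problem Formulation

Let $X\in\mathbf R^{M\times d}$ hold the fixed coordinates and $Y\in\mathbf R^{N\times d}$ the unknown ones. We assume throughout that $N\ge d\ge2$, and put $p=d(d-1)/2$. In the chemical problem $d=p=3$. The estimated inner products are an arbitrary matrix $B\in\mathbf R^{M\times N}$ and an arbitrary symmetric matrix $C\in\mathbf R^{N\times N}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|\cdot\|_2$ for the spectral norm. The *STRAIN*

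$$f(Y)=\|XY^{\mathsf T}-B\|^2+\tfrac12\|YY^{\mathsf T}-C\|^2 \tag{1}$$

is coercive, so it attains its minimum.

Set $G=X^{\mathsf T}X$ and $V=B^{\mathsf T}X$. As in [3], the matrix $G_Y=G+Y^{\mathsf T}Y$ is called the *inertial tensor*, and its eigenvalues $\gamma_1\ge\dots\ge\gamma_d$ are the *moments of inertia*. Let $\sigma_1\ge\dots\ge\sigma_N$ be the eigenvalues of $C$, with orthonormal eigenvectors $Q=[q_1,\dots,q_N]$. The rows of $W=Q^{\mathsf T}V$ and $Z=Q^{\mathsf T}Y$ are denoted by $w_i^{\mathsf T}$ and $z_i^{\mathsf T}$. Expanding eq. (1) gives

$$f(Y)=f(0)+\tfrac12\|Z^{\mathsf T}Z\|^2+\langle G,Z^{\mathsf T}Z\rangle-\sum_{i=1}^N\big(\sigma_i\|z_i\|^2+2w_i^{\mathsf T}z_i\big). \tag{2}$$

The gradient is $2(YG_Y-CY-V)$, so the *critical matrices* are the solutions of

$$YG_Y-CY=V \tag{3}$$

[3, Theorem 1]. If no $\gamma_k$ equals a $\sigma_i$, then $z_i=(G_Y-\sigma_iI)^{-1}w_i$. Substituting this into the definition of $G_Y$ gives the six equations of [3, Theorem 2].

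Two identities will be used repeatedly. If $Y$ is critical, then eqs. (2) and (3) give, for every $\Delta$,

$$f(Y+\Delta)-f(Y)=\operatorname{tr}(\Delta G_Y\Delta^{\mathsf T})-\operatorname{tr}(\Delta^{\mathsf T}C\Delta)+\tfrac12\|Y^{\mathsf T}\Delta+\Delta^{\mathsf T}Y+\Delta^{\mathsf T}\Delta\|^2. \tag{4}$$

The last term vanishes if $Y+\Delta$ is a reflection of $Y$ in $\mathbf R^N$. Thus, for a unit vector $u\in\mathbf R^N$ and $a=Y^{\mathsf T}u$,

$$f\big((I-2uu^{\mathsf T})Y\big)-f(Y)=4\big(a^{\mathsf T}G_Ya-\|a\|^2\,u^{\mathsf T}Cu\big). \tag{5}$$

# 3. Global Optimality Conditions

## 3.1. THE CONVEX PROBLEM ASSOCIATED WITH A FLAG

A *flag* $\mathcal L$ is a chain of subspaces $L_1\subset\dots\subset L_d=\mathbf R^d$ with $\dim L_k=k$. We put $L_i=\mathbf R^d$ for $i>d$. Every flag comes from a rotation $R\in SO(d)$ by letting $L_i$ be the range of $R_i$, the matrix formed by the first $\min(i,d)$ columns of $R$. A flag is therefore described by $p$ angles.

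We call $Y$ *adapted* to $\mathcal L$ if $z_i\in L_i$ for all $i$. Every $Y$ is adapted to some flag, because $L_k$ can be chosen recursively to contain $L_{k-1}$ and $z_k$.

A *relaxed configuration* for $\mathcal L$ consists of vectors $z_i\in L_i$ and positive semi-definite $d\times d$ matrices $E_i$ with range in $L_i$, for $i=1,\dots,N$. We put

$$S_i=z_iz_i^{\mathsf T}+E_i,\qquad S=\sum_{i=1}^NS_i,$$

and assign to the configuration the value

$$\hat f=f(0)+\tfrac12\|S\|^2+\langle G,S\rangle-\sum_{i=1}^N\big(\sigma_i\operatorname{tr}S_i+2w_i^{\mathsf T}z_i\big). \tag{6}$$

This equals $f(QZ)$ when all the $E_i$ vanish. In the variables $(z_i,S_i)$, the relaxed configurations form a closed convex set and $\hat f$ is convex. It is also coercive on this set, since $\|S\|^2\ge(\operatorname{tr}S)^2/d$ and $\operatorname{tr}S$ bounds every $\|S_i\|$ and $\|z_i\|^2$. Hence $\hat f$ attains its minimum, which we denote by $F(\mathcal L)$ or $F(R)$.

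The dual problem involves only a symmetric $d\times d$ matrix $\Gamma$. Define

$$\psi_i(\Gamma)=\sup_{z\in L_i}\big(2w_i^{\mathsf T}z-z^{\mathsf T}(\Gamma-\sigma_iI)z\big),\qquad
\Phi_{\mathcal L}(\Gamma)=f(0)-\tfrac12\|\Gamma-G\|^2-\sum_{i=1}^N\psi_i(\Gamma). \tag{7}$$

Each $\psi_i$ is a convex function with values in $[0,\infty]$, so $\Phi_{\mathcal L}$ is strictly concave on the convex set where it is finite. If $\Gamma-\sigma_iI$ is positive definite on $L_i$, the supremum is attained at

$$z_i=R_i\big[R_i^{\mathsf T}(\Gamma-\sigma_iI)R_i\big]^{-1}R_i^{\mathsf T}w_i, \tag{8}$$

and equals $w_i^{\mathsf T}z_i$. In three dimensions only $\psi_1$ and $\psi_2$ depend on the flag.

***Lemma 1:*** The function $\Phi_{\mathcal L}$ has a unique maximizer $\Gamma_{\mathcal L}$, and its maximum is $F(\mathcal L)$. Every relaxed configuration that minimizes $\hat f$ satisfies $G+S=\Gamma_{\mathcal L}$. For fixed $G$ and $C$, the matrix $\Gamma_{\mathcal L}$ is a continuous semialgebraic function of $(V,R)$.

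***Proof:*** Completing the square in eq. (6) gives, for every symmetric $\Gamma$,

$$\hat f=f(0)-\tfrac12\|\Gamma-G\|^2+\tfrac12\|G+S-\Gamma\|^2+\sum_{i=1}^N\big(\langle\Gamma-\sigma_iI,S_i\rangle-2w_i^{\mathsf T}z_i\big). \tag{9}$$

The infimum of the $i$-th summand over $(z_i,E_i)$ is $-\psi_i(\Gamma)$. Indeed, if $\Gamma-\sigma_iI$ is positive semi-definite on $L_i$, then $E_i=0$ is optimal, and otherwise both quantities are $-\infty$. Therefore

$$\hat f\ge\Phi_{\mathcal L}(\Gamma)+\tfrac12\|G+S-\Gamma\|^2. \tag{10}$$

Take a minimizer of $\hat f$, with sum $S^*$, and set $\Gamma=G+S^*$. The term $\frac12\|G+S-\Gamma\|^2$ has zero gradient at this minimizer. By the first-order condition on a convex set, the minimizer therefore also minimizes the linear function given by the sum in eq. (9). Hence $F(\mathcal L)=\Phi_{\mathcal L}(G+S^*)$. By eq. (10), every other $\Gamma$ has $\Phi_{\mathcal L}(\Gamma)<F(\mathcal L)$. This proves the first two assertions.

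In the basis formed by the columns of $R$, the set of relaxed configurations does not depend on $(V,R)$, and $\hat f-f(0)$ is jointly continuous and locally uniformly coercive. Along a convergent sequence of pairs $(V,R)$, the minimizers thus stay bounded, and their limit points are minimizers. Since $S^*$ is unique, it is continuous. It is semialgebraic by the Tarski–Seidenberg theorem. ∎

A convex relaxation normally underestimates the minimum. The next lemma shows that this one never does. Each step of the proof uses the standard fact that a contraction is an average of orthogonal matrices. A related convexity argument moves a minimizer from the matrix ball to the Stiefel manifold in [9, Theorem 2]. The role of the flag is to make such a step available at each of the eigenvalues $\sigma_1,\dots,\sigma_d$ in turn.

***Lemma 2:*** For every relaxed configuration there is a random matrix $\tilde Z$, taking finitely many values, such that

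$$\tilde Z^{\mathsf T}\tilde Z=S\ \text{ always},\qquad \mathbb E\,\tilde Z=Z,\qquad \mathbb E\,f(Q\tilde Z)\le\hat f .$$

***Proof:*** We use eq. (6) to define $\hat f$ even when the conditions $z_i\in L_i$ fail. First add $E_{d+1},\dots,E_N$ to $E_d$, and then set them to zero. This preserves $S$. It does not increase $\hat f$, because $\sigma_d\ge\sigma_i$ for $i>d$.

Next we remove $E_1,\dots,E_d$ in that order. At the start of step $k$, the matrices $E_1,\dots,E_{k-1}$ are zero, the vectors $z_1,\dots,z_k$ lie in $L_k$, and the later vectors are unchanged. This is true for $k=1$.

Fix an orthonormal basis of $L_k$. In this basis $z_1,\dots,z_k$ are the rows of a *square* matrix $T$, and $E_k$ is a $k\times k$ matrix. Put $H=T^{\mathsf T}T+E_k$. Since $T^{\mathsf T}T\preceq H$, we have $T=KH^{1/2}$ with $\|K\|_2\le1$; one may take $K=T(H^{1/2})^+$, using the pseudoinverse. Let

$$K=O_1\operatorname{diag}(\kappa_1,\dots,\kappa_k)O_2$$

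be a singular value decomposition. Choose random signs $\xi_j=\pm1$ with means $\kappa_j\in[0,1]$, and set

$$\tilde T=O_1\operatorname{diag}(\xi_1,\dots,\xi_k)O_2H^{1/2}.$$

Then $\tilde T^{\mathsf T}\tilde T=H$ and $\mathbb E\,\tilde T=T$, where expectations are conditional on the earlier steps. Replace $z_1,\dots,z_k$ by the vectors $\tilde z_1,\dots,\tilde z_k\in L_k$ given by the rows of $\tilde T$, and replace $E_k$ by zero.

This leaves $S$ unchanged, and it preserves the expectation of each term $w_i^{\mathsf T}z_i$. Since $\sigma_i\ge\sigma_k$ for $i\le k$, Jensen's inequality gives

$$\mathbb E\sum_{i\le k}\sigma_i\|\tilde z_i\|^2
=\sigma_k\operatorname{tr}H+\sum_{i\le k}(\sigma_i-\sigma_k)\,\mathbb E\|\tilde z_i\|^2
\ge\sum_{i\le k}\sigma_i\|z_i\|^2+\sigma_k\operatorname{tr}E_k .$$

Thus $\hat f$ does not increase in expectation. The new vectors lie in $L_k\subset L_{k+1}$, so the next step can begin. After step $d$ all the $E_i$ vanish, and $\hat f=f(Q\tilde Z)$. ∎

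No randomness is needed in a computation. It suffices to take, at each step, the signs that give the smallest $\hat f$. In three dimensions this means comparing $2+4+8$ alternatives.

## 3.2. THE MINIMAX PRINCIPLE FOR THE INERTIAL TENSOR

We can now prove the main result. Its form recalls Wielandt's description of sums of eigenvalues by chains of subspaces [13].

***Theorem 3:*** For all $X$, $B$ and symmetric $C$, with $N\ge d$,

$$\min_Y f(Y)=\min_{\mathcal L}F(\mathcal L)=\min_{\mathcal L}\ \max_{\Gamma}\ \Phi_{\mathcal L}(\Gamma). \tag{11}$$

Moreover:

(a) For every flag $\mathcal L$ there is a matrix $Y$ with $G_Y=\Gamma_{\mathcal L}$ and $f(Y)\le F(\mathcal L)$.

(b) If a global minimizer $Y$ is adapted to $\mathcal L$, then $\mathcal L$ minimizes $F$ and $G_Y=\Gamma_{\mathcal L}$.

(c) A matrix is the inertial tensor of a global minimizer if and only if it equals $\Gamma_{\mathcal L}$ for a flag that minimizes $F$.

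***Proof:*** Apply Lemma 2 to a minimizer of $\hat f$. At least one outcome $Y=Q\tilde Z$ has $f(Y)\le F(\mathcal L)$, and $G_Y=G+S=\Gamma_{\mathcal L}$ by Lemma 1. This proves (a), and shows that $F(\mathcal L)\ge\min f$ for every flag.

Now let $Y$ be a global minimizer adapted to $\mathcal L$. With all $E_i=0$, it is a relaxed configuration of value $\min f\le F(\mathcal L)$. It therefore minimizes $\hat f$, so that $F(\mathcal L)=\min f$, and $G_Y=\Gamma_{\mathcal L}$ by Lemma 1. This proves (b). Since every $Y$ is adapted to some flag, it also proves eq. (11) and the necessity in (c). The sufficiency in (c) follows from (a) and eq. (11). ∎

Two special cases are worth recording. If $X=0$, then $\Phi_{\mathcal L}$ is finite exactly when $\Gamma\succeq\sigma_kI$ on $L_k$ for $k=1,\dots,d$. By the Courant–Fischer theorem, its maximum is $f(0)-\frac12\sum_{k\le d}\max(\sigma_k,0)^2$ for every flag. This is the value found by *EMBED*.

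At the other extreme, suppose the rigid part is so large that $\sigma_k\le\lambda_{\min}(G)$ for some $k<d$. Then all $L_i$ with $i\ge k$ may be replaced by $\mathbf R^d$. Indeed, Lemma 1 does not use the dimensions of the $L_i$. Deleting a nonzero $E_i$ with $i\ge k$ lowers eq. (6), so only the first $k-1$ steps of Lemma 2 are needed. In three dimensions the search is therefore over a single direction if $\sigma_2\le\lambda_{\min}(G)$, and it disappears if $\sigma_1\le\lambda_{\min}(G)$.

## 3.3. EQUATIONS FOR THE FLAG

Call a flag *regular* if $\Gamma_{\mathcal L}-\sigma_kI$ is positive definite on $L_k$ for $k=1,\dots,d$. The same then holds for $k>d$. The regular flags form an open set, by Lemma 1.

The proof of Lemma 1 shows that a minimizer of $\hat f$ minimizes each summand in eq. (9) with $\Gamma=\Gamma_{\mathcal L}$. For a regular flag this forces $E_i=0$ and determines $z_i$ by eq. (8). The resulting matrix $Y(\mathcal L)=QZ$ is thus the unique minimizer of $f$ among the matrices adapted to $\mathcal L$.

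***Theorem 4:*** Fix $G$ and $C$. For Lebesgue-almost every $V$, the function $F$ has a unique minimizing flag $\mathcal L$. This flag is regular, $Y=Y(\mathcal L)$ is the unique global minimizer of $f$, and

$$Y^{\mathsf T}(YG-V)=(YG-V)^{\mathsf T}Y. \tag{12}$$

Conversely, for any $V$, suppose that $\mathcal L$ is regular, that $Y(\mathcal L)$ satisfies eq. (12), and that its vectors $z_1,\dots,z_{d-1}$ are linearly independent. Then $Y(\mathcal L)$ is critical.

***Proof:*** By eq. (2), $\min f-f(0)$ is a finite concave function of $V$, and each global minimizer $Y$ supplies the supergradient $-2Y$. The minimizer is therefore unique wherever this function is differentiable, which is almost everywhere. The matrices $Y$ with dependent $z_1,\dots,z_d$ form a null set, and so does their image under the polynomial map $Y\mapsto YG_Y-CY$. By eq. (3), for almost every $V$ the unique minimizer $Y$ thus has independent $z_1,\dots,z_d$.

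Let $\mathcal L$ minimize $F$, and apply Lemma 2 to a minimizer of $\hat f$. Every outcome of positive probability is a global minimizer, and hence equals $Q^{\mathsf T}Y$. So does the mean of the outcomes, whose rows lie in the subspaces $L_i$. It follows that $L_k=\operatorname{span}(z_1,\dots,z_k)$, so the minimizing flag is unique.

Every nonzero vector in $L_k$ is a multiple of $a=Y^{\mathsf T}u$ for some unit vector $u\in\operatorname{span}(q_1,\dots,q_k)$. The reflection in eq. (5) changes $Y$, so it strictly increases $f$. Hence

$$a^{\mathsf T}G_Ya>\|a\|^2\,u^{\mathsf T}Cu\ge\sigma_k\|a\|^2 .$$

Since $G_Y=\Gamma_{\mathcal L}$, the flag is regular, and $Y=Y(\mathcal L)$.

For any $Y$, eq. (12) says that $Y^{\mathsf T}\nabla f(Y)$ is symmetric. Equivalently, $\nabla f(Y)$ is orthogonal to $Y\Omega$ for all skew-symmetric $\Omega$. This certainly holds at a minimizer.

For the converse, note that $\nabla f(Y(\mathcal L))$ is also orthogonal to the space of adapted matrices, which has codimension $p$. If $Y\Omega$ is adapted and $z_1,\dots,z_{d-1}$ are independent, then $\Omega$ preserves every $L_k$. It is then both triangular and skew-symmetric in the basis $R$, and so is zero. The adapted matrices and the matrices $Y\Omega$ therefore span $\mathbf R^{N\times d}$, and the gradient vanishes. ∎

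For $d=3$, eq. (12) consists of three equations in the three angles of the flag.

# 4. The Structure of the Solution Space

## 4.1. BOUNDS ON THE MOMENTS OF INERTIA

Conjecture 8 of [3] states that $\gamma_3>\max(\sigma_3,\gamma^-)$ at the global minimum, where $\gamma^-$ is a lower bound derived in that paper. The part left open there is the inequality $\gamma_3>\sigma_3$.

The weak inequalities $\gamma_k\ge\sigma_k$ already follow from Theorem 3(c) and the Courant–Fischer theorem, because $\psi_k(\Gamma_{\mathcal L})$ is finite. To control the case of equality we give a direct proof by reflections, a device familiar from the trust region subproblem [6]. The accompanying upper bound is a residual estimate of the kind introduced by Kahan; see [14].

***Theorem 5:*** Let $Y$ be a global minimizer of $f$. Then, for $k=1,\dots,d$,

$$\gamma_k\ge\sigma_k,\qquad(\gamma_k-\sigma_k)^2\,(\gamma_k-\|G\|_2)\le\|V\|_2^2 . \tag{13}$$

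If $\gamma_k=\sigma_k$, then there is a unit vector $u$ with $Cu=\sigma_ku$ and $V^{\mathsf T}u=0$. In particular, $\gamma_k>\sigma_k$ whenever $\sigma_k$ is simple and $w_k\ne0$.

***Proof:*** Let $r_1,\dots,r_d$ be orthonormal eigenvectors of $G_Y$ for $\gamma_1,\dots,\gamma_d$. Choose a unit vector $u\in\operatorname{span}(q_1,\dots,q_k)$ such that $a=Y^{\mathsf T}u$ is orthogonal to $r_1,\dots,r_{k-1}$. This is possible because only $k-1$ linear conditions are imposed.

If $a\ne0$, put $b=a/\|a\|$. Then eq. (5) gives $b^{\mathsf T}G_Yb\ge u^{\mathsf T}Cu$. If $a=0$, put $b=r_k$ and take $\Delta=t\,ub^{\mathsf T}$ in eq. (4). This gives

$$t^2\big(b^{\mathsf T}G_Yb-u^{\mathsf T}Cu\big)+\tfrac12t^4\ge0$$

for all $t$, and the same inequality follows. In both cases,

$$\gamma_k\ge b^{\mathsf T}G_Yb\ge u^{\mathsf T}Cu\ge\sigma_k .$$

If $\gamma_k=\sigma_k$, then equality holds throughout, which forces $Cu=\sigma_ku$ and $G_Ya=\sigma_ka$. Equation (3) now gives $V^{\mathsf T}u=G_Ya-Y^{\mathsf T}Cu=0$.

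The second inequality in eq. (13) is trivial unless $\gamma_k>\|G\|_2$. In that case put $U=[r_1,\dots,r_k]$ and $Y_k=YU$. Then $Y_k^{\mathsf T}Y_k\succeq(\gamma_k-\|G\|_2)I$, so the range of $Y_k$ has dimension $k$. Let $x$ minimize $x^{\mathsf T}Cx$ over the unit vectors of this range, and let $h$ be the minimum. Then $Y_k^{\mathsf T}Cx=hY_k^{\mathsf T}x$, and $h\le\sigma_k$ by the Courant–Fischer theorem. From eq. (3),

$$U^{\mathsf T}V^{\mathsf T}x=\operatorname{diag}(\gamma_1-h,\dots,\gamma_k-h)\,Y_k^{\mathsf T}x .$$

The left side has norm at most $\|V\|_2$. The right side has norm at least $(\gamma_k-\sigma_k)(\gamma_k-\|G\|_2)^{1/2}$. ∎

Both bounds are attained. Take

$$G=I,\qquad C=\operatorname{diag}(\sigma_1,\dots,\sigma_N),\qquad\sigma_1>\dots>\sigma_d>1 . \tag{14}$$

Any $V$ can be realized here, by setting $B=XV^{\mathsf T}$. Let $V=v\,[I\ \ 0]^{\mathsf T}$ with $v\ge0$. If $Y$ has singular values $t_1\ge\dots\ge t_d$, von Neumann's trace inequality and its symmetric form give

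$$f(Y)-f(0)\ge\sum_{k=1}^d\big(\tfrac12t_k^4+(1-\sigma_k)t_k^2-2vt_k\big),$$

with equality for $Y=[\operatorname{diag}(t_k)\ \ 0]^{\mathsf T}$. The $k$-th summand is minimized over $t_k\ge0$ only at the positive root of $t_k(t_k^2+1-\sigma_k)=v$, and these roots decrease with $k$. They are therefore the singular values of every global minimizer. Since $\gamma_k=1+t_k^2$, the second inequality in eq. (13) is an equality for all $k$.

For $v=0$ we also get $\gamma_k=\sigma_k$, while the bound $\gamma^-$ of [3] equals $1$. The strict inequality of Conjecture 8 can thus fail in the degenerate case of Theorem 5, and its open part holds in every other case.

## 4.2. THE NUMBER OF SEARCH PARAMETERS

Lemma 1 and Theorem 3 provide a continuous semialgebraic family of candidate tensors, indexed by the compact $p$-dimensional set $SO(d)$, which always contains an optimal tensor. No family of this kind has fewer parameters.

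***Theorem 6:*** Let $G$ and $C$ be as in eq. (14). Let $\Theta$ be a compact semialgebraic set, and let $\Gamma(V,\theta)$ be a continuous semialgebraic map from $\mathbf R^{N\times d}\times\Theta$ to the symmetric $d\times d$ matrices. Suppose that for every $V$ there is a $\theta$ for which $\Gamma(V,\theta)$ is the inertial tensor of a global minimizer. Then $\dim\Theta\ge p$.

***Proof:*** Let $f_0$ be the *STRAIN* for $V=0$. We have just seen that all its minimizers have the same singular values, and hence the same norm. They are also preserved by right multiplication by orthogonal matrices. Their inertial tensors therefore fill the $p$-dimensional manifold of symmetric matrices with the distinct eigenvalues $\sigma_1,\dots,\sigma_d$.

Fix a minimizer $Y_*$ of $f_0$. For $\delta>0$, choose a global minimizer $Y_\delta$ for $V=\delta Y_*$ and a parameter $\theta_\delta$ with $G_{Y_\delta}=\Gamma(\delta Y_*,\theta_\delta)$. Comparison with $Y_*$ gives

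$$0\le f_0(Y_\delta)-f_0(Y_*)\le2\delta\big(\langle Y_*,Y_\delta\rangle-\|Y_*\|^2\big).$$

Since $f_0$ grows quartically, $Y_\delta$ stays bounded as $\delta\to0$. Any limit point $Y$ minimizes $f_0$ and satisfies $\langle Y_*,Y\rangle\ge\|Y_*\|^2$. As $\|Y\|=\|Y_*\|$, it equals $Y_*$.

By compactness and continuity, $G_{Y_*}=\Gamma(0,\theta)$ for some $\theta\in\Theta$. The image of $\Gamma(0,\cdot)$ thus contains a $p$-dimensional manifold. A semialgebraic map cannot raise dimension, so $\dim\Theta\ge p$. ∎

# 5. The Search for the Global Minimum

## 5.1. AN ELIMINATION CRITERION

Let $\nu>0$ be an upper bound on the norm of the full estimated Gram matrix:

$$\|XX^{\mathsf T}\|^2+2\|B\|^2+\|C\|^2\le\nu^2 . \tag{15}$$

Put $\alpha=\|G\|$ and $\beta=(2f(0))^{1/2}$, so that eq. (15) reads $\alpha^2+\beta^2\le\nu^2$. Taking the inner product of eq. (3) with $Y$ gives

$$\|YY^{\mathsf T}\|^2+\|XY^{\mathsf T}\|^2=\langle C,YY^{\mathsf T}\rangle+\langle B,XY^{\mathsf T}\rangle .$$

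By the Cauchy–Schwarz inequality, every critical matrix therefore satisfies

$$\|Y\|_2^2\le\|Y^{\mathsf T}Y\|\le\beta\le\nu . \tag{16}$$

The error caused by an inexact flag is of second order, with a constant that involves no spectral gap.

***Lemma 7:*** Assume eq. (15), and let a global minimizer $Y$ be adapted to the flag of $R_*$. Then, for all $R\in SO(d)$,

$$0\le F(R)-\min f\le\tfrac54\,\nu^2\,\|R-R_*\|_2^2 .$$

***Proof:*** The left inequality is in Theorem 3. Put $U=R_*R^{\mathsf T}$ and $\eta=\|U-I\|_2=\|R-R_*\|_2$. The matrix $YU$ is adapted to the flag of $R$, so $F(R)\le f(YU)$.

The second term of eq. (1) is the same at $YU$ as at $Y$. Hence

$$f(YU)-f(Y)=\big\langle G,(U-I)^{\mathsf T}Y^{\mathsf T}Y(U-I)\big\rangle+2\big\langle Y^{\mathsf T}(YG-V),U-I\big\rangle .$$

The first term is at most $\alpha\beta\eta^2$, by eq. (16). By eq. (3), the matrix $Y^{\mathsf T}(YG-V)$ equals $Y^{\mathsf T}(C-YY^{\mathsf T})Y$, which is symmetric. With

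$$D=2I-U-U^{\mathsf T}=(U-I)^{\mathsf T}(U-I),$$

the second term is thus $\langle YY^{\mathsf T}-C,YDY^{\mathsf T}\rangle$. We have $\|YY^{\mathsf T}-C\|\le\beta$ because $f(Y)\le f(0)$, and $\|YDY^{\mathsf T}\|\le\beta\eta^2$ because $0\preceq D\preceq\eta^2I$. The total is at most

$$(\alpha\beta+\beta^2)\eta^2\le\big(\alpha^2+\tfrac54\beta^2\big)\eta^2\le\tfrac54\nu^2\eta^2 .\qquad∎$$

This leads to the following search. Put $\eta_j=2^{-j}$ and $\tau_j=\frac54\nu^2\eta_j^2$. Independently of the data, fix a maximal $\eta_j$-separated subset $\mathcal N_j$ of $SO(d)$ in the spectral norm. Every rotation lies within $\eta_j$ of $\mathcal N_j$. By a comparison of volumes, $\mathcal N_j$ has at most $c_d\eta_j^{-p}$ points, and any ball of radius $3\eta_j$ contains at most $c_d$ of them. Here and below $c_d$ denotes a constant depending only on $d$, not always the same one.

Start with $\mathcal A_0=\mathcal N_0$. For $j=0,1,\dots$, proceed as follows:

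1. Compute $F(R)$ for all $R\in\mathcal A_j$, and let $m_j$ be the least value.
2. If $\tau_j\le\varepsilon\nu^2$, apply Theorem 3(a) to a flag attaining $m_j$, and return the resulting $Y$.
3. Otherwise *retain* those $R\in\mathcal A_j$ for which $F(R)\le m_j+\tau_j$. Let $\mathcal A_{j+1}$ consist of the points of $\mathcal N_{j+1}$ within $\eta_j+\eta_{j+1}$ of a retained point.

## 5.2. THE COST OF THE SEARCH

We measure cost by the number of convex problems solved, treating each solution as exact. Once $C$ has been diagonalized and $W$ formed, evaluating $\Phi_{\mathcal L}$ and its first two derivatives in the interior of its domain takes $O(N)$ operations for fixed $d$.

The quantity $F(R)-f(0)$ involves $w_i$ only through its projection on $L_i$. It is therefore independent of the $p$ entries of $WR$ above the diagonal. In contrast, $R$ can be nearly optimal only when these entries lie in a small set.

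***Lemma 8:*** Fix $X$, $C$ and $R$. Let $B_+$ and $B_-$ both satisfy eq. (15), and suppose that $W_+R$ and $W_-R$ differ only above the diagonal. If $F(R)\le\min f+t$ for both problems, then $\|W_+-W_-\|^2\le32\,\nu t$.

***Proof:*** The matrix $B_0=(B_++B_-)/2$ also satisfies eq. (15). Let $\mu_+,\mu_-,\mu_0$ be the values of $\min f-f(0)$ for the three problems, and let $\phi$ be their common value of $F(R)-f(0)$. Theorem 3 and the hypothesis give

$$\mu_0\le\phi\le\mu_\pm+t. \tag{17}$$

Let $Y$ be a global minimizer for $B_0$, and put $D=(V_+-V_-)/2$ and $\Delta=D/(8\nu)$. Since $\|V_\pm\|\le\|B_\pm\|\,\|X\|_2\le\nu^{3/2}$, we have $\|\Delta\|\le\nu^{1/2}$. Equations (15) and (16) give $\|G_Y\|_2\le2\nu$, $\|C\|_2\le\nu$ and $\|Y\|_2\le\nu^{1/2}$. By eq. (4), replacing $Y$ by $Y\pm\Delta$ therefore raises the *STRAIN* for $B_0$ by at most

$$\big(2+1+\tfrac92\big)\nu\|\Delta\|^2\le8\nu\|\Delta\|^2 .$$

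Using $Y\pm\Delta$ as a trial matrix for $B_\pm$, we obtain

$$\mu_\pm\le\mu_0+8\nu\|\Delta\|^2\mp2\langle D,Y\rangle-2\langle D,\Delta\rangle
=\mu_0\mp2\langle D,Y\rangle-\frac{\|D\|^2}{8\nu}.$$

Averaging over the two signs and using eq. (17) gives $\|D\|^2\le8\nu t$. Finally, $\|W_+-W_-\|=2\|D\|$. ∎

Part (b) of the next theorem is a smoothed bound in the sense of Spielman and Teng [15].

***Theorem 9:*** Let $0<\varepsilon<1$.

(a) For all data satisfying eq. (15), the search has $m_j-\tau_j\le\min f\le m_j$ at every level. It returns a matrix $Y$ with $f(Y)\le\min f+\varepsilon\nu^2$ after solving at most $c_d\,\varepsilon^{-p/2}$ convex problems.

(b) Fix $X$, $C$ and $\nu$, with $g=\lambda_{\min}(G)>0$. Let the entries of $B$ be independent Gaussian variables with arbitrary means and variance $s^2>0$, and suppose that eq. (15) holds with probability at least $1/2$. Conditional on eq. (15), the expected number of convex problems solved is at most

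$$c_d\Big(1+\frac{\nu^3}{s^2g}\Big)^{p/2}\log\frac2\varepsilon .$$

***Proof:*** Let $R_*$ be as in Lemma 7, and choose $R^{(j)}\in\mathcal N_j$ within $\eta_j$ of $R_*$. Suppose that $R^{(j)}\in\mathcal A_j$, as is true for $j=0$. Then Lemma 7 gives

$$\min f\le m_j\le F(R^{(j)})\le\min f+\tau_j\le m_j+\tau_j .$$

If the search continues, $R^{(j)}$ is therefore retained, and $R^{(j+1)}\in\mathcal A_{j+1}$. By induction these inequalities hold at every level, and Theorem 3(a) gives the stated accuracy. The last level $J$ satisfies $4^J<5/\varepsilon$. The total cost is thus at most $\sum_{j\le J}c_d2^{jp}$, which proves (a).

For (b), fix $R\in\mathcal N_j$. If eq. (15) holds and $R$ is retained, then $F(R)\le\min f+2\tau_j$. The rows of $WR=Q^{\mathsf T}B^{\mathsf T}XR$ are independent Gaussian vectors with covariance $s^2R^{\mathsf T}GR\succeq s^2gI$.

Condition on the entries of $WR$ on and below the diagonal. The covariance of the remaining $p$ entries is a Schur complement, so it too is at least $s^2gI$. Their conditional density is therefore at most $(2\pi s^2g)^{-p/2}$. By Lemma 8, the values of these entries that are compatible with eq. (15) and with the retention of $R$ form a set of diameter at most $(64\nu\tau_j)^{1/2}$. This set lies in a cube of that side, and so

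$$\Pr\big(\text{eq. (15) holds and }R\text{ is retained at level }j\big)\le\Big(\frac{40\,\nu^3}{\pi s^2g}\Big)^{p/2}\eta_j^{\,p}.$$

Summing over $\mathcal N_j$ and dividing by the probability of eq. (15), we find that the conditional expectation of the number of retained points is at most $c_d(\nu^3/(s^2g))^{p/2}$ at each level. Each retained point contributes at most $c_d$ points to the next level. Since $\mathcal A_0$ has at most $c_d$ points and $J<\frac12\log_2(5/\varepsilon)$, the bound follows. ∎

# 6. Closing Comments

We have shown that embedding with a rigid substructure in three dimensions amounts to a search over three angles, with a convex problem at each point of the search. The inertial tensor still has six entries, but for given angles it is the unique maximizer of a concave function. Every trial flag yields actual coordinates, and every mesh of flags yields a lower bound on the global minimum. We have not implemented the procedure, so its speed relative to the search of [3] remains to be measured.

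The construction in Lemma 2 preserves $Y^{\mathsf T}Y$ exactly, and so does not depend on how the objective involves that matrix. For instance, the maximum of $\operatorname{tr}(Y^{\mathsf T}CY)+2\operatorname{tr}(V^{\mathsf T}Y)$ subject to $Y^{\mathsf T}Y=I$ equals the maximum of $\sum_i(\sigma_i\operatorname{tr}S_i+2w_i^{\mathsf T}z_i)$ over all flags and all their relaxed configurations with $S=I$. The unbalanced Procrustes problem is thus also a $p$-parameter family of semidefinite programs. General weights in the *STRAIN* destroy the form of eq. (2), and our results do not cover them.
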